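# Quantized Random Projections and Efficient Distributed Estimation at the Omniscience Rates

Claude

*Autonomous unpublished manuscript*

## Abstract

The cosine similarity of two vectors can be estimated by maximum likelihood from $k$ quantized random projections. We ask how far each vector can compress its quantized projections, on its own, without loss of asymptotic accuracy as $k\to\infty$. For every $b$-bit scalar quantizer and similarities in $[\rho_0,\rho_1]\subset(0,1)$, the critical number of bits per projection is the conditional entropy, at $\rho_0$, of one quantized projection given the other. Both vectors approach this rate simultaneously by cutting their projections into short words and discarding the order of the words.

The construction extends to $n$ terminals observing any regular parametric model with positive probabilities on finite alphabets. Under a non-degeneracy condition on the score, the rates that permit efficient estimation near a given parameter form, up to the boundary, the Slepian–Wolf region *with its constraint on the total rate deleted*. The saving in total rate is exactly the secret-key capacity of the source. For two terminals, the characterization holds uniformly over compact convex parameter sets with non-empty interior.

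## 1 Introduction

Random projections replace a high-dimensional vector by a few random linear measurements from which angles can be estimated. When storage is scarce, the measurements are quantized, in the extreme case to their signs [4]. Li, Mitzenmacher and Slawski [15] study the maximum likelihood estimator (MLE) of cosine similarity from $k$ projections quantized to $b$ bits. They compare choices of $b$ by the Fisher information obtained for $kb$ bits per vector. This leaves open what that information really costs. The MLE needs only a table of cell frequencies, but the table depends jointly on two vectors that are compressed separately.

The question belongs to multiterminal estimation [1, 12, 13, 20]. Several terminals observe different components of the same i.i.d. samples, and each sends one message to a center that has no data. Which rates let the center estimate as well as if it saw everything? The Slepian–Wolf rates [18] suffice, since they allow the samples to be reconstructed. The scheme of Han and Amari [12] likewise reconstructs quantized samples, and it carries a corresponding constraint on the total rate. El Gamal and Lai [9] showed that smaller rates suffice for special sources, notably the binary symmetric one, by means of the linear codes of Körner and Marton [14]. This covers $b=1$, but it relies on a modular sum being sufficient. Sharp results are also known for estimators that see one source in full [11], for inner products of independent Gaussian vectors [16], and for one-bit messages from binary sources [5]. To our knowledge, the rate region for efficient estimation has not been determined for a general class of models, even with two terminals.

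In the present paper we determine this region for regular, positive, finite-alphabet models with a non-degenerate score (Theorem 2). It is given by

$$\sum_{i\in A}R_i\ \ge\ H_\theta(X_A\mid X_{A^c})\qquad\text{for all }\emptyset\ne A\subsetneq[n].\tag{1}$$

The statement is local in the parameter for $n\ge3$ and global for $n=2$. Region (1) is the *omniscience region* of Csiszár and Narayan [7], in which the messages let every terminal recover all the data with the help of its own. Thus a center with no data can estimate efficiently at the rates at which the terminals could inform one another. Quantized random projections satisfy the assumptions for every $b$ (Theorem 1).

The code is simple. Each terminal cuts its sequence into words and reports only how often each word occurs. The center matches the words of different terminals by their statistical dependence. Their common order is omitted from every message and is never needed. Both ingredients are known: the compression of multisets [19] and the alignment of correlated databases [8, 17]. Our contribution is to use them as a distributed code, to show that mismatched words cost almost no Fisher information, and to reach all of (1) by adding random hashing. The converse is an analogue, for estimation, of a theorem of Ahlswede and Csiszár [2] on computing joint frequencies exactly.

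**Notation.** We let $[n]=\{1,\dots,n\}$, $R(A)=\sum_{i\in A}R_i$ and $t_+=\max(t,0)$. A subset of $[n]$ is *proper* if it is neither empty nor $[n]$. Entropies and $\log$ are in base 2, and $|\cdot|$ is the Euclidean norm or the cardinality.

**Supplement.** All proofs are in Sections A–E.

## 2 Quantized random projections, word histograms, and the cost of the MLE

**Setup.** Let $x,x'$ be unit vectors with $\rho=\langle x,x'\rangle$. Projecting them on $k$ standard Gaussian directions gives i.i.d. pairs $(z_j,z_j')$, bivariate normal with unit variances and correlation $\rho$. A $b$-bit scalar quantizer divides the line into $2^b$ intervals, with one threshold at zero, and records the interval. We write $q,q'$ for the quantized sequences and $(Q,Q')$ for one quantized pair. If $p_{rs}(\rho)$ are the cell probabilities, the Fisher information per projection is $I(\rho)=\sum_{r,s}\dot p_{rs}^2/p_{rs}$. The mutual information is $C(\rho)=H(Q)-H_\rho(Q\mid Q')$.

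**Problem statement.** The sequences $q$ and $q'$ are mapped separately to sketches of at most $kR$ and $kR'$ bits. The estimator $\widehat\rho$ sees only the sketches. As in [15], the projection directions are not used again. A sequence of such schemes is *efficient* on $[\rho_0,\rho_1]$ if

$$\limsup_{k\to\infty}\ \sup_{\rho\in[\rho_0,\rho_1]}\big\{k\,\mathbf E_\rho(\widehat\rho-\rho)^2-I^{-1}(\rho)\big\}\le0 .$$

We fix $0<\rho_0<\rho_1<1$. The lower bound $\rho_0$ plays the role of the similarity threshold in near-duplicate detection.

**Word histograms.** The *histogram code* with parameters $(\ell,m,h)$ acts on $\ell m$ letters from an alphabet $\mathcal A$.

1. Cut the sequence into $m$ consecutive words of length $\ell$.
2. Replace each word whose empirical entropy exceeds $h$ by a symbol $*$.
3. Store the resulting multiset.

There are $D\le1+(\ell+1)^{|\mathcal A|}2^{\ell h}$ possible entries, and hence at most $\binom{D+m-1}{m}\le\{e(1+D/m)\}^m$ multisets. The number of bits per letter is therefore at most

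$$\big(h-\ell^{-1}\log m\big)_++O(\ell^{-1}\log\ell).\tag{2}$$

**Proposition 1.** *Let $0<\delta<C(\rho_0)$, $h=H(Q)+\delta$, $m=\lfloor2^{\ell(C(\rho_0)-\delta)}\rfloor$ and $k=\ell m$. As $\ell\to\infty$, the histograms of $q$ and $q'$ each take at most $k\{H_{\rho_0}(Q\mid Q')+2\delta+o(1)\}$ bits. Together they have Fisher information $kI(\rho)-O(k^{1-c})$ for some $c>0$, uniformly on $[\rho_0,\rho_1]$.*

This rate cannot be improved.

**Theorem 1.** *Fix a $b$-bit scalar quantizer, and let $R_*=H_{\rho_0}(Q\mid Q')$.*

*(a) For every $R>R_*$, there is a scheme that is efficient on $[\rho_0,\rho_1]$ and applies the same deterministic encoder of rate $R$ to both sequences. For each $\rho$ in this interval, $\sqrt k(\widehat\rho-\widehat\rho_{\rm MLE})\to0$ in probability.*

*(b) If $R<R_*$, no scheme is efficient on $[\rho_0,\rho_1]$, even with shared randomness and with $q'$ stored in full.*

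**Trade-off between $k$ and $b$.** The price of a projection is thus $H_{\rho_0}(Q\mid Q')$ bits in place of $b$. Reconstructing both sequences would require a total rate of $H_{\rho_0}(Q,Q')$, which is larger than $2R_*$ by $C(\rho_0)$.

**Information per bit near $\rho=1$.** Theorem 1 of [15] states that $I(\rho)=\Theta((1-\rho)^{-3/2})$ for a fixed quantizer, compared with $\Theta((1-\rho)^{-2})$ without quantization. At the optimal price, with $k\to\infty$ taken first, only a logarithmic gap remains.

**Corollary 1.** *For a fixed quantizer, as $\rho\to1$,*

$$\frac{I(\rho)}{H_\rho(Q\mid Q')}=\Theta\left(\frac{1}{(1-\rho)^{2}\log\frac1{1-\rho}}\right).$$

## 3 A general class of models and the omniscience region

**A general class of models.** Fix $n\ge2$, and let $X=(X_1,\dots,X_n)$ have law $P_\theta$ on a product of finite alphabets. The parameter ranges over an open set $\Omega\subset\mathbb R^p$. The score is $s_\theta=\nabla_\theta\ln P_\theta$, and $I(\theta)=\mathbf E_\theta[s_\theta s_\theta^\top]$. The model is *regular* if all probabilities are positive, the map $\theta\mapsto P_\theta$ is smooth and injective, and $I(\theta)$ is non-singular.

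Terminal $i$ observes component $i$ of $k$ i.i.d. samples and sends one message of at most $kR_i$ bits. There is no interaction. Throughout, $\mathcal K\subset\Omega$ denotes a compact convex set with non-empty interior. The rate vector $R$ is *efficient on $\mathcal K$* if some sequence of encoders and estimators satisfies

$$\limsup_{k\to\infty}\ \sup_{\theta\in\mathcal K}\big\{k\,\mathbf E_\theta|\widehat\theta-\theta|^2-\operatorname{tr}I^{-1}(\theta)\big\}\le0.\tag{3}$$

A lower bound needs a further assumption. For instance, if the components are independent under every $P_\theta$, their marginal frequencies are sufficient and cost only $O(\log k)$ bits. We call the model *separating at $\theta$* if, for each proper $A$ and any two distinct values $u,u'$ of $X_A$, there are values $v,v'$ of $X_{A^c}$ with

$$s_\theta(u,v)-s_\theta(u,v')-s_\theta(u',v)+s_\theta(u',v')\ne0.\tag{4}$$

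**Theorem 2.** *Consider a regular model.*

*(a) If all inequalities (1) hold strictly at $\theta_0$, then $R$ is efficient on a closed ball around $\theta_0$.*

*(b) If $n=2$ and they hold strictly at every $\theta\in\mathcal K$, then $R$ is efficient on $\mathcal K$.*

*(c) Suppose that the model is separating on a dense subset of $\Omega$. If $R$ is efficient on $\mathcal K$, even with shared randomness, then (1) holds at every $\theta\in\mathcal K$.*

*The encoders in (a) and (b) are deterministic.*

**The saving over Slepian–Wolf.** Define

$$C(\theta)=\min_{\mathcal P}\frac{\sum_{B\in\mathcal P}H_\theta(X_B)-H_\theta(X)}{|\mathcal P|-1},\tag{5}$$

where $\mathcal P$ ranges over the partitions of $[n]$ into at least two parts. For $n=2$ this is the mutual information. The minimum of $R([n])$ subject to (1) equals $H_\theta(X)$ minus the secret-key capacity [7], and that capacity equals (5) [3]. Under the assumptions of (c), the infimum of the total rates that are efficient near $\theta$ is therefore

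$$H_\theta(X)-C(\theta).\tag{6}$$

This is strictly below the Slepian–Wolf total $H_\theta(X)$ unless the terminals split into two independent groups.

## 4 Applications

### 4.1 Estimating a Gram matrix

In [15], the Gram matrix of a data set is estimated from quantized projections for use in classification. Theorem 2 gives the cost of estimating it efficiently from all sketches jointly.

**Corollary 2.** *Let $X_i$ be the $b$-bit quantized Gaussian projection of the $i$-th of $n$ linearly independent unit vectors. Let $\theta$ consist of their pairwise inner products. Rates satisfying (1) strictly are efficient near $\theta$, and rates violating (1) are not. The infimum of the total number of bits per projection is (6).*

### 4.2 Arbitrary quantizers

The saving is also available after any lossy first stage, such as vector quantization.

**Corollary 3.** *Let $F,F'$ be finite-valued measurable functions of $(z_1,\dots,z_L)$ and $(z_1',\dots,z_L')$, respectively, with joint Fisher information $J(\rho)$. Suppose that $LR>H_\rho(F\mid F')$ and $LR'>H_\rho(F'\mid F)$ on $[\rho_0,\rho_1]$. For every $\eta>0$, there are block codes with at most $R$ and $R'$ bits per projection whose Fisher information per projection is at least $J(\rho)/L-\eta$ on that interval.*

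Binning removes the mutual information of $F$ and $F'$ once from the total length. Corollary 3 removes it from each of the two sketches.

## 5 Conclusion

For regular separating models, efficient estimation requires every Slepian–Wolf constraint except the one on the total rate. This determines the asymptotic bit cost of the accuracy of the MLE for quantized random projections.

The results concern fundamental limits. The number of words is exponential in their length, so the rates are approached slowly, and we make no claim about the computational cost of the estimator. We do not determine the best quantizer, the best accuracy below the critical rates, or the region over large parameter sets for $n\ge3$.

# Supplement: Proofs

## A Preparations

Consider a code on blocks of $L$ samples. Let $M$ be the tuple of messages, $J(\theta)$ its Fisher information, and $S$ the sum of the scores of the samples. The score of $M$ is $\mathbf E_\theta[S\mid M]$. Hence $J/L\preceq I$, and the *loss* of the code is

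$$\Delta(\theta):=\operatorname{tr}\{I(\theta)-J(\theta)/L\}=\frac1L\min_g\mathbf E_\theta|S-g(M)|^2.\tag{7}$$

The function $g$ may depend on $\theta$. We write $\beta$ for a bound on $|s_\theta|$ over the compact parameter set under consideration.

Call $R$ *attainable on $\mathcal K$* if there is $\delta>0$ such that, for every $\eta>0$, some block code has rates at most $R_i-\delta$ and loss at most $\eta$ on $\mathcal K$.

**Lemma A.1.** *In a regular model, let $R$ be attainable on $\mathcal K$. Then there are schemes of rate $R$ such that, with $S$ the score of all $k$ samples,*

$$\sup_{\theta\in\mathcal K}k\,\mathbf E_\theta\big|\widehat\theta-\theta-I^{-1}(\theta)S/k\big|^2\to0.\tag{8}$$

*In particular, $R$ is efficient on $\mathcal K$.*

*Proof.* Fix a block code whose loss is at most $\eta$, with $\eta$ small enough that $J$ is non-singular on $\mathcal K$. Send the first $k_0=\lceil k^{3/4}\rceil$ samples uncompressed. Apply the code to $N=\lfloor(k-k_0)/L\rfloor$ further blocks, obtaining $M_1,\dots,M_N$. For large $k$ this respects the bit budgets.

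Let $\tilde\theta\in\mathcal K$ minimize the distance between $P_{\tilde\theta}$ and the empirical law of the first $k_0$ samples. Regularity and compactness give $|P_\theta-P_{\theta'}|\ge c|\theta-\theta'|$ on $\mathcal K$. Thus $\mathbf E_\theta|\tilde\theta-\theta|^4=O(k^{-3/2})$ uniformly. Put

$$\psi_\theta(M)=J^{-1}(\theta)\nabla_\theta\ln P_\theta(M),\qquad \widehat\theta=\tilde\theta+\frac1N\sum_{t=1}^N\psi_{\tilde\theta}(M_t).$$

For fixed $\tilde\theta$, Taylor expansion gives $\mathbf E_\theta\psi_{\tilde\theta}=\theta-\tilde\theta+O(|\theta-\tilde\theta|^2)$ and $|\psi_{\tilde\theta}-\psi_\theta|=O(|\theta-\tilde\theta|)$. Since $\tilde\theta$ is independent of the $M_t$,

$$\mathbf E_\theta\Big|\widehat\theta-\theta-\frac1N\sum_t\psi_\theta(M_t)\Big|^2=O(k^{-3/2}).$$

Let $S_t$ be the score of block $t$. The differences $\psi_\theta(M_t)-(LI)^{-1}S_t$ are independent and centered. Their covariance is $J^{-1}-(LI)^{-1}$, whose trace is $O(\eta/L)$ with a constant independent of the code. As $NL/k\to1$, the limit superior of the left side of (8) is $O(\eta)$. Letting $\eta$ decrease slowly enough with $k$ proves (8). $\square$

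**Lemma A.2.** *Consider a regular model that is separating on a dense set. If $R$ is efficient on $\mathcal K$, even with shared randomness, then (1) holds on $\mathcal K$.*

*Proof.* Fix a proper set $A$, and write $U=X_A$ and $V=X_{A^c}$. Let $a$ be the size of the alphabet of $U$.

*Step 1: a lower bound on the loss.* Fix a separating $\theta$ at which $G:=H_\theta(U\mid V)-R(A)>0$, and a deterministic code on $k$ samples. Let $M_A$ be the messages of the terminals in $A$. Put $p_0=\min_{u,v}P(v\mid u)$. Let $d_0>0$ be the minimum over $u\ne u'$ of the maximum over $v,v'$ of the norm of the vector in (4).

Let $\Gamma_j=(M_A,U_{<j},V_{>j})$, and let $\pi_j$ be the conditional law of $U_j$ given $\Gamma_j$. Given $\Gamma_j$, the pair $(U_j,V_j)$ has law $\pi_j(\cdot)P(\cdot\mid\cdot)$. Let $u$ and $u'$ be the most likely and second most likely values under $\pi_j$. Choose $v,v'$ so that the vector $d$ in (4) satisfies $|d|\ge d_0$.

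Let $\varepsilon$ equal $+1$ at $(u,v)$ and $(u',v')$, equal $-1$ at $(u,v')$ and $(u',v)$, and vanish elsewhere. Define

$$\alpha_j=\frac{p_0\,\pi_j(u')}4,\qquad T_j=\alpha_j\,\frac{\varepsilon(U_j,V_j)}{\pi_j(U_j)P(V_j\mid U_j)}\,d .$$

The rows and columns of $\varepsilon$ sum to zero, so

$$\mathbf E[T_j\mid\Gamma_j,V_j]=0,\qquad\mathbf E[T_j\mid\Gamma_j,U_j]=0.\tag{9}$$

With $s_j=s_\theta(U_j,V_j)$, summing over the four cells gives

$$\mathbf E[\langle s_j,T_j\rangle\mid\Gamma_j]=\alpha_j|d|^2,\qquad\mathbf E[|T_j|^2\mid\Gamma_j]\le\alpha_j|d|^2.\tag{10}$$

Given $U_{<j}$, the variables $V_{<j}$ are independent of $(M_A,U_{\ge j},V_{\ge j})$. The first identity in (9) therefore yields $\mathbf E[T_j\mid M_A,U_{<j},V^k]=0$. All messages are functions of $(M_A,V^k)$, so $\mathbf E[T_j\mid M]=0$. Consequently,

$$\operatorname{tr}J=\mathbf E\big|\mathbf E[S\mid M]\big|^2\le\mathbf E\Big|\sum_j(s_j-T_j)\Big|^2.$$

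Write $s_j-T_j=\mathbf E[s_j\mid U_j]+D_j$. The variable $D_j$ is a function of $(U^k,V_{\ge j})$. By the second identity in (9), it has mean zero given $(U^k,V_{>j})$. Thus the $D_j$ are orthogonal to each other and to all functions of $U^k$. The terms $\mathbf E[s_j\mid U_j]$ are independent and centered. Using (10), we obtain

$$\operatorname{tr}J\le\sum_j\mathbf E|s_j-T_j|^2\le k\operatorname{tr}I-d_0^2\sum_j\mathbf E\alpha_j .$$

Let $e_j=\mathbf E[1-\pi_j(u)]$ be the error probability of the best guess of $U_j$ from $\Gamma_j$. Then $\mathbf E\alpha_j\ge p_0e_j/(4a)$. Fano's inequality, with the bound $2\sqrt{e_j}$ on the binary entropy of $e_j$, gives

$$kG\le H(U^k\mid M_A,V^k)\le\sum_jH(U_j\mid\Gamma_j)\le(2+\log a)\sum_j\sqrt{e_j}.$$

By the Cauchy–Schwarz inequality, every such code satisfies

$$\Delta(\theta)\ge\frac{p_0\,d_0^2\,G^2}{4a(2+\log a)^2}.\tag{11}$$

*Step 2: estimators.* Suppose that (1) fails for $A$ somewhere on $\mathcal K$. By continuity, it fails at a separating interior point $\theta_1$. By (11), there is $c>0$ such that all codes of rate $R$ have $\Delta\ge c$ on a fixed neighborhood of $\theta_1$.

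Let $\lambda$ be a smooth prior supported in a small ball around $\theta_1$, with finite Fisher information matrix $I_\lambda$. The van Trees inequality [10] states that every estimator based on $M$ satisfies

$$\int\mathbf E_\theta|\widehat\theta-\theta|^2d\lambda\ge\operatorname{tr}\Big(\int J\,d\lambda+I_\lambda\Big)^{-1}.$$

Put $\bar I=\int I\,d\lambda$. The matrix $\bar I-k^{-1}\int J\,d\lambda$ is positive semidefinite with trace at least $c$. By convexity of the trace of the inverse,

$$k\int\mathbf E_\theta|\widehat\theta-\theta|^2d\lambda\ge\operatorname{tr}\bar I^{-1}+c\,\|\bar I\|_{\rm op}^{-2}-O(1/k).$$

This bound does not depend on the code, so it survives averaging over randomness independent of the data. As the ball shrinks, $\operatorname{tr}\bar I^{-1}-\int\operatorname{tr}I^{-1}d\lambda\to0$. A small enough ball thus contradicts (3). $\square$

**Lemma A.3.** *The model of $n$ quantized Gaussian projections, parameterized by positive definite correlation matrices, is regular and is separating on a dense set. For $n=2$, the function $H_\rho(Q\mid Q')$ is non-increasing on $[0,1)$.*

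*Proof.* The cell probabilities are positive and real analytic in the correlations. The signs at terminals $i$ and $i'$ disagree with probability $\arccos(\rho_{ii'})/\pi$. This gives a smooth left inverse of $\theta\mapsto P_\theta$, and regularity follows.

Let $\mu(r)$ be the conditional mean of a standard Gaussian variable in interval $r$. This function is injective. At the identity matrix, the score for $\rho_{ii'}$ is $\mu(X_i)\mu(X_{i'})$. If $u,u'$ differ at $i\in A$, choose $v,v'$ that differ at some $i'\notin A$. The corresponding coordinate of (4) is

$$\{\mu(u_i)-\mu(u_i')\}\{\mu(v_{i'})-\mu(v_{i'}')\}\ne0 .$$

These finitely many contrasts are analytic on a connected domain. Hence all of them are non-zero on a dense open set.

For the last claim, let $\tau_r$ be the threshold between intervals $r$ and $r+1$, and let $\phi_\rho$ be the bivariate normal density. The $\rho$-derivative of the bivariate normal distribution function is $\phi_\rho$. Summation by parts gives

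$$\frac{d}{d\rho}H_\rho(Q,Q')=-\sum_{r,s<2^b}\phi_\rho(\tau_r,\tau_s)\log\frac{p_{rs}\,p_{r+1,s+1}}{p_{r,s+1}\,p_{r+1,s}}.$$

For $\rho\ge0$, $y<y'$ and $t<t'$, we have $\phi_\rho(y,t)\phi_\rho(y',t')\ge\phi_\rho(y,t')\phi_\rho(y',t)$. Integrating shows that each logarithm is non-negative. Since $H(Q')$ is constant, the claim follows. $\square$

## B Proof of Proposition 1

We prove a more general statement, with $C(\theta)$ as in (5).

**Lemma B.1.** *Let $(P_\theta)_{\theta\in\mathcal K}$ be a smooth family on a finite product alphabet whose support does not depend on $\theta$. For each $\delta>0$, there are $c,c'>0$ with the following property. Suppose that terminal $i$ uses the histogram code $(\ell,m,h_i)$. Then $\Delta(\theta)\le c'\ell\,2^{-c\ell}$ at every $\theta\in\mathcal K$ such that*

$$h_i\ge H_\theta(X_i)+\delta\ \text{ for all }i,\qquad\log m\le\ell\,(C(\theta)-\delta)_+.$$

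*Proof.* Fix $\theta$ and put $\eta=\delta/6$. Let $\mathcal T$ consist of the tuples of words $w=(w_1,\dots,w_n)$ with

$$|\log P(w_B)+\ell H(X_B)|\le\ell\eta\qquad\text{for all }\emptyset\ne B\subseteq[n].$$

By Hoeffding's inequality, $P(\mathcal T^c)$ is exponentially small in $\ell$, uniformly in $\theta$. The empirical entropy of $w_i$ is at most $-\ell^{-1}\log P(w_i)$. Hence no word of a tuple in $\mathcal T$ is replaced by $*$.

Let $W^1,\dots,W^m$ be the observed tuples, which are i.i.d. For a tuple $w$, let $s(w)$ be the sum of its $\ell$ scores. For $a\in[m]^n$, define

$$W(a)=(W_1^{a_1},\dots,W_n^{a_n}),\qquad E_a=\{W(a)\in\mathcal T\}.$$

Let $\xi_a=s(W(a))$ on $E_a$, and $\xi_a=0$ otherwise. The sum $\widehat S=\sum_a\xi_a$ is a function of the histograms. Taking $g=\widehat S+\mathbf E[S-\widehat S]$ in (7) gives

$$\ell m\,\Delta\le\mathbf{Var}(S-\widehat S),$$

where $\mathbf{Var}$ denotes the trace of the covariance matrix. Moreover,

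$$S-\widehat S=\sum_{t=1}^m s(W^t)\mathbf 1\{W^t\notin\mathcal T\}-\sum_{a\text{ non-constant}}\xi_a.\tag{12}$$

The first sum has variance at most $m(\beta\ell)^2P(\mathcal T^c)$. The second is empty if $m=1$, so we may assume $\log m\le\ell(C(\theta)-\delta)$.

*An extension bound.* Condition on $(W^t)_{t\in\Lambda}$, where $\Lambda\subseteq[m]$ and $|\Lambda|\le n$. Consider an $a$ for which $F=\{i:a_i\in\Lambda\}$ is non-empty. Partition the remaining terminals into $B_1,\dots,B_r$ according to the value of $a_i$.

The words of $W(a)$ at the terminals in $F$ are fixed. By the definition of $\mathcal T$, they have at most $2^{\ell\{H(X)-H(X_F)+2\eta\}}$ completions in $\mathcal T$. Each completion $w$ has conditional probability

$$\prod_{\nu=1}^rP(w_{B_\nu})\le2^{-\ell\{\sum_\nu H(X_{B_\nu})-r\eta\}}.$$

For $r\ge1$, we apply (5) to the partition $F,B_1,\dots,B_r$ and obtain

$$P\big(E_a\mid(W^t)_{t\in\Lambda}\big)\le2^{-\ell\{rC(\theta)-(r+2)\eta\}}\le m^{-r}2^{-\ell\delta/2}.\tag{13}$$

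For each $r\in\{0,\dots,n-1\}$, there are at most $(2n)^nm^r$ such vectors $a$.

*The variance.* Put $\kappa=n(2n)^n$. Applying (13) with $\Lambda=\{a_1\}$ gives

$$\sum_{a\text{ non-constant}}P(E_a)\le\kappa m2^{-\ell\delta/2}.$$

Write $a'\sim a$ if some index occurs in both vectors. Apply (13) with $\Lambda$ the set of entries of $a$, and bound the probabilities with $r=0$ by one. This gives

$$\sum_{a'\sim a}P\big(E_{a'}\mid(W^t)_{t\in\Lambda}\big)\le\kappa .$$

The event $E_a$ is determined by the conditioning variables, and $\xi_a,\xi_{a'}$ are independent unless $a'\sim a$. The variance of the second sum in (12) is therefore at most

$$(\beta\ell)^2\sum_{a\text{ non-constant}}\ \sum_{a'\sim a}\{P(E_a\cap E_{a'})+P(E_a)P(E_{a'})\}\le2\kappa^2(\beta\ell)^2m\,2^{-\ell\delta/2}.$$

The variance of (12) is at most twice the sum of the two variances. Dividing by $\ell m$ proves the lemma. $\square$

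For Proposition 1, the bound on the number of bits is (2). Lemma A.3 gives $C(\rho)\ge C(\rho_0)$ on $[\rho_0,\rho_1]$, so Lemma B.1 applies throughout this interval. Since $\log k=\Theta(\ell)$, the loss is $O(k^{-c})$ for some $c>0$. $\square$

## C Proof of Theorem 1

We have $C(\rho_0)>0$ because the signs of the two projections are dependent. Proposition 1 with small $\delta$ shows that $(R,R)$ is attainable with identical encoders. Lemma A.1 gives an efficient scheme, again with identical encoders. The classical expansion of the MLE is

$$\widehat\rho_{\rm MLE}-\rho=\frac{S}{kI(\rho)}+o_P(k^{-1/2}).$$

Comparing it with (8) completes (a). Part (b) follows from Lemmas A.2 and A.3, applied at $\rho_0$ to the rates $(R,b)$. $\square$

## D Proof of Theorem 2

Part (c) is Lemma A.2. By Lemma A.1, it suffices to prove attainability in (a) and (b).

### D.1 Part (a)

Entropies without a subscript are evaluated at $\theta_0$. Choose $\sigma>0$ with $R(A)\ge H(X_A\mid X_{A^c})+\sigma$ for every proper $A$. Set

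$$\gamma=\big(H(X)-R([n])+\sigma\big)_+,\qquad r_i=R_i+\gamma,\qquad\delta=\frac{\sigma}{10n+2}.$$

Then

$$r(A)\ge H(X_A\mid X_{A^c})+\sigma\qquad\text{for all non-empty }A,\text{ including }[n].\tag{14}$$

We first hash at the rates $r_i$. We then save $\gamma$ at every terminal by discarding order.

*Step 1: hashing.* Let $\mathcal T$ be the set of tuples of length-$\ell$ words whose joint empirical law lies in a fixed small neighborhood of $P_{\theta_0}$. Let $\mathcal T_B$ be its projection on the terminals in $B$. By the method of types [6], this neighborhood and a closed ball $\mathcal K$ around $\theta_0$ can be chosen so that the following hold for all $\theta\in\mathcal K$ and all large $\ell$.

- The probability $P_\theta(\mathcal T^c)$ is exponentially small, uniformly in $\theta$.
- We have $H_\theta(X)\le H(X)+\delta$.
- Every $w_B\in\mathcal T_B$ satisfies $P_\theta(w_B)\le2^{-\ell(H(X_B)-\delta)}$.
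- For $A\subseteq B$, with $A$ possibly empty, each $w_A$ has at most $2^{\ell(H(X_B\mid X_A)+\delta)}$ extensions in $\mathcal T_B$.

Give the terminals independent uniformly random hash functions, where terminal $i$ maps words to $\lceil\ell r_i\rceil$ bits. Let $N_{A,B}$ count the pairs in $\mathcal T_B^2$ that agree at exactly the terminals in $A$ and have the same hashes at all terminals in $B$. Each pair with this agreement pattern is counted with probability at most $2^{-\ell r(B\setminus A)}$. There are at most $3^n$ pairs $A\subseteq B$. By Markov's inequality, we can therefore fix the hash functions so that, for all of them,

$$N_{A,B}\le4^n\,2^{\ell\{2H(X_B)-H(X_A)-r(B\setminus A)+2\delta\}}.\tag{15}$$

This choice does not depend on $\theta$.

Let $Y=(Y_1,\dots,Y_n)$ be the hashes of the observed words. By (14) and (15), the probability that the observed tuple lies in $\mathcal T$ and shares its hashes with another member of $\mathcal T$ is at most

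$$2^{-\ell(H(X)-\delta)}\sum_{A\ne[n]}N_{A,[n]}\le8^n2^{-\ell(\sigma-3\delta)}.$$

Thus $Y$ determines the words except with exponentially small probability. Their score is bounded by $\beta\ell$. By (7), the loss of this code tends to zero uniformly on $\mathcal K$. If $\gamma=0$, its rates are at most $R_i+1/\ell$, and we skip Steps 2 and 3.

*Step 2: the hashes remain dependent.* Let $\gamma>0$. For proper $A$,

$$H(X_A)=H(X)-H(X_{A^c}\mid X_A)\ge H(X)-R(A^c)+\sigma=R(A)+\gamma .$$

Hence, for proper $B$ and every $A\subseteq B$, including $A=\emptyset$,

$$H(X_A)+r(B\setminus A)\ge R(B)+\gamma .$$

Conditionally on $\mathcal T$, the collision probability of $Y_B$ is therefore, for large $\ell$, at most

$$4\cdot2^{-2\ell(H(X_B)-\delta)}\sum_{A\subseteq B}N_{A,B}\le4\cdot8^n\,2^{-\ell(R(B)+\gamma-4\delta)}.$$

Entropy is at least minus the logarithm of the collision probability, and $H_\theta(Y_B)\ge P_\theta(\mathcal T)H_\theta(Y_B\mid\mathcal T)$. For large $\ell$, this gives

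$$H_\theta(Y_B)\ge\ell\{R(B)+\gamma-5\delta\}.$$

We also have

$$H_\theta(Y)\le\ell H_\theta(X)\le\ell\{R([n])+\gamma-\sigma+\delta\}.$$

Every partition $\mathcal P$ with at least two parts thus satisfies

$$\sum_{B\in\mathcal P}H_\theta(Y_B)-H_\theta(Y)\ge\ell\{(|\mathcal P|-1)\gamma+\sigma/2\}.$$

For large $\ell$, the quantity (5) for the source $Y$ is consequently at least $\ell\gamma+1$ on $\mathcal K$.

*Step 3: discarding order.* Fix $\ell$, and treat successive hashes as the letters of a new i.i.d. source. Its support does not depend on $\theta$. Apply Lemma B.1 to this source, with margin $1$ in place of $\delta$, word length $\ell'$, and

$$h_i=\lceil\ell r_i\rceil+1,\qquad m=\lfloor2^{\ell'\ell\gamma}\rfloor .$$

As $\ell'\to\infty$, the additional loss tends to zero uniformly on $\mathcal K$. By (2), terminal $i$ eventually spends at most $\ell R_i+3$ bits per hash.

*Conclusion.* By (7), the losses of the two stages add when measured per original sample. Choosing first $\ell$ and then $\ell'$ large gives codes with arbitrarily small loss on the fixed ball $\mathcal K$, at rates at most $R_i+3/\ell$. The strict inequalities (1) persist when all rates are slightly decreased. Applying the construction to the decreased rates shows that $R$ is attainable. $\square$

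### D.2 Part (b)

Choose $\delta>0$ with $R_i\ge H_\theta(X_i\mid X_{3-i})+6\delta$ on $\mathcal K$ for $i=1,2$. Let $\mathcal A$ be the joint alphabet, and put $m_0=2^{\lceil\ell\log|\mathcal A|\rceil}$. We use blocks of length $L=\ell m_0$.

Terminal $i$ sends the empirical law of its block, which takes $O(\log L)$ bits. Let $\widehat H_i$ be the entropy of this law, and set

$$h_i=\widehat H_i+2\delta,\qquad m_i=2^{\lfloor\ell(h_i-R_i+2\delta)_+\rfloor}.$$

Then $m_i$ divides $m_0$. The terminal applies the histogram code $(\ell,m_i,h_i)$ to consecutive groups of $m_i$ words. By (2), its total rate is at most $R_i-\delta$ for large $\ell$, whatever the data.

Fix $\theta\in\mathcal K$. Let $E$ be the event that $|\widehat H_i-H_\theta(X_i)|\le\delta$ for both $i$. This event is determined by the messages, and $P_\theta(E^c)$ is exponentially small in $L$, uniformly in $\theta$. On $E$,

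$$h_i\ge H_\theta(X_i)+\delta,\qquad h_i-R_i+2\delta\le C(\theta)-\delta .$$

Hence both $m_i$ divide $m_\theta:=2^{\lfloor\ell(C(\theta)-\delta)_+\rfloor}$, which in turn divides $m_0$.

On $E$, the messages therefore determine the outputs of the histogram codes $(\ell,m_\theta,H_\theta(X_i)+\delta)$ on consecutive groups: one merges histograms and replaces further words by $*$. In (7), let $g$ be the conditional expectation of $S$ given these outputs on $E$, and let $g=0$ on $E^c$. The groups are independent, so Lemma B.1 yields

$$\Delta(\theta)\le c'\ell\,2^{-c\ell}+\beta^2L\,P_\theta(E^c).$$

This tends to zero uniformly on $\mathcal K$. $\square$

## E Proofs of the corollaries

**Corollary 1.** Let $(Z,Z')$ be an unquantized pair, and put $\alpha=\arccos(\rho)/\pi=\Theta(\sqrt{1-\rho})$. A threshold $\tau$ separates $Z$ from $Z'$ only if $|Z+Z'-2\tau|\le|Z-Z'|$. The sum and the difference are independent, and the sum has a bounded density, so this event has probability $O(\alpha)$. Fano's inequality gives $H_\rho(Q\mid Q')=O(\alpha\log(1/\alpha))$.

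Conversely, let $e(Q')$ be the conditional probability, given $Q'$, that the signs disagree. Let $p_*>0$ be the smallest marginal probability of an interval. Then $\mathbf E\,e(Q')=\alpha$ and $e(Q')\le\alpha/p_*$. Hence

$$H_\rho(Q\mid Q')\ge\mathbf E\Big[e(Q')\log\frac1{e(Q')}\Big]\ge\alpha\log\frac{p_*}\alpha .$$

Combining the two bounds with $I(\rho)=\Theta((1-\rho)^{-3/2})$ from [15] proves the claim. $\square$

**Corollary 2.** By Lemma A.3, Theorem 2 and (6) apply. $\square$

**Corollary 3.** Delete the values of $F$ and $F'$ whose preimages are null sets. The remaining joint probabilities are positive and smooth in $\rho$. The attainability argument in Section D.2 uses only these two properties. Apply it to i.i.d. copies of $(F,F')$ with rates $(LR,LR')$. $\square$
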